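# The Price of Node-Level Feedback in Online Adaptive Influence Maximization, and How a Duplicate Content Removes It

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online adaptive influence maximization, a learner seeds one user per round in an unknown network while the cascades of earlier seeds are still running. Huang et al. (2022) showed that $\widetilde O(\sqrt T)$ regret is possible when the learner sees which users are active but not who activated them. We determine what this weaker feedback costs. For a single content in their model, on large networks, we find the minimax regret up to logarithmic factors under both node-level and edge-level feedback. The two rates differ by a factor as large as $\Delta^{-1/2}$, where $\Delta$ is the decay rate of the diffusion. Up to logarithms, the gap disappears if the learner may also post one exact duplicate of the content. When only some users can be seeded, a regime of $T^{2/3}$ regret appears, in which an optimal learner must pause the campaign.

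## 1 Introduction

Influence maximization asks which users of a social network should be seeded so that a content spreads widely [2]. When the network is unknown, the learner must estimate it from the cascades that it starts. Under *edge-level* feedback it sees who activated whom. Under *node-level* feedback it sees only who is active at each time.

Huang et al. [1] introduced an adaptive version of this problem, modeled as a discounted Markov decision process (MDP) on a very large network. Their algorithm has two attractive properties: it needs only node-level feedback, and it keeps seeding without waiting for earlier cascades to end. They prove an upper bound on its regret and give no lower bound.

In this paper, we show that the two properties interfere with each other. A learner that seeds in every round keeps about $H=1/\Delta$ users active. The children of a new seed are hidden among the children of this crowd, and no seeding strategy avoids the resulting noise cheaply. However, if the content can be posted under two distinguishable labels, node-level feedback becomes as good as edge-level feedback. The duplicate has the same dynamics and rewards, and the budget is still one seed per round.

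The table gives the rates for long horizons, with regret multiplied by $1-\gamma$. Here $\gamma$ is the discount factor, $N$ is the number of users, $d$ is the dimension of the user features, $C/N$ bounds the edge weights, and $c=\min\{C,d\}$.

| Feedback | Rate, up to logarithms | Status |
|---|---|---|
| Node-level [1] | $\frac{H^2}{1-\gamma}\big(d^2H\sqrt C+d\sqrt N\big)\sqrt T$ | upper bound |
| Node-level | $dH^{3/2}\sqrt T$ | tight |
| Edge-level | $\big(dH+\sqrt c\,H^{3/2}\big)\sqrt T$ | tight |
| Node-level, one duplicate | $\big(dH+\sqrt c\,H^{3/2}\big)\sqrt T$ | tight |

The contributions are the following.

- We prove a polynomial separation between node-level and edge-level feedback, and determine its size up to logarithms.
- We show that one duplicate content closes the gap.
- We obtain matching bounds at intermediate horizons too. Under node-level feedback, the minimax regret grows linearly throughout $cH^3\le T\le d^2H^3$.
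- When the seeds must come from a given subset of users, we show that policies that never wait are polynomially suboptimal (Appendix D).

**Related Works.** Online influence maximization has mostly been studied non-adaptively, with each diffusion finishing before the next begins. Wen et al. [3] treat edge-level feedback with linear features. Node-level feedback was considered by Vaswani et al. [4], and $\widetilde O(\sqrt T)$ regret bounds for it appear in [5, 6, 7]. These works do not separate the two kinds of feedback by a regret lower bound. Yuan and Tang [8] study the value of waiting when the network is known. We know of no earlier lower bound for the model of [1].

Our lower bounds use the standard multi-armed and hypercube testing arguments [17]. Wei and Winnicki [11] showed that the sum of reciprocal population sizes governs estimation of the immigration mean in a branching process. We need to bound this sum when an arbitrary adaptive policy controls the immigration.

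Our upper bounds use the information-theoretic analysis of Thompson sampling [12], quantized targets [13], minimax duality [14], and centering to remove a common nuisance term [16]. Exploiting the overlap of outcome distributions through a $\chi^2$ bound is an idea from mediator feedback [15]. There the distributions are known, whereas here they are unknown and correlated with the rewards. Subsampling candidate seeds appears in [9], and seeding neighbors in [10].

## 2 Problem Formulation

We use the model of [1] with one content, possibly duplicated. We write $|z|=\|z\|_1$, and $A_j$ for the $j$-th column of a matrix $A$. The symbols $\lesssim,\gtrsim$ hide absolute constants. The symbols $\widetilde O,\widetilde\Theta$ also hide powers of $\log(dHT)$, but no dependence on $N$.

### 2.1 Tensor Network Diffusion Process

There are $N$ users and $K\in\{1,2\}$ identical contents. The state $s_t\in\{0,1\}^{N\times K}$ lists the active user-content pairs, and $s_1=0$. In round $t$ the learner sets one entry $a_t$ of $s_t$ to one. Call the result $y_t$, and let $y_0=0$.

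**Assumption 1 (Bernoulli cascades).** There is a nonnegative matrix $A$, with row sums at most one, such that the entries $s_{t+1}(i,k)$ are conditionally independent Bernoulli variables with means $\sum_jA_{ij}y_t(j,k)$.

**Assumption 2 (Linear model).** $A_{ij}=x_i^\top Mx_j$, where the features $x_i\in\mathbb R^d$ are known and $M$ is unknown.

**Assumption 3 (Small weights).** $A_{ij}\le C/N$.

**Assumption 4 (Decay).** $|A_j|\le1-\Delta$ for every $j$.

In the notation of [1], $d=d_1$ and $d_2=1$, and the constant in their third assumption is $CK$. Let $\Theta$ be the compact set of matrices satisfying these assumptions for given features. The ranges of $A$ and $A^\top$ lie in the known space $\mathcal E=\{(x_i^\top z)_{i\le N}:z\in\mathbb R^d\}$.

We compare three settings.

- **Node:** $K=1$, and the learner observes the states.
- **Edge:** $K=1$, and the learner also observes a parent of each active user $i$. The parents are drawn independently, with $j$ chosen with probability proportional to $A_{ij}y_t(j)$.
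- **Twin:** $K=2$, and the learner observes only the states.

### 2.2 Reinforcement Learning Model

The reward in round $t$ is $\sum_{i,k}v_is_t(i,k)$, with known $v\in[0,1]^N$. Let $V^*$ be the optimal $\gamma$-discounted value. Let $V_t^\pi(s_t)$ be the expected discounted reward of a policy $\pi$ from round $t$ on, given the history. Put
$$H=\frac1\Delta,\qquad G=\frac1{1-\gamma},\qquad c=\min\{C,d\}.$$
Choosing an already active pair has no effect. We also allow an explicit action *wait*, with $y_t=s_t$. The lower bounds of Theorem 1 hold with this action, and its upper bounds do not use it.

**Relation between the MDP and a branching process.** Define the influence vector $u$, and the vector $w$, by
$$u=\sum_{m\ge1}(\gamma A^\top)^mv,\qquad w=v+u,\qquad\text{so that}\quad u=\gamma A^\top w .$$
Then $u\in\mathcal E\cap[0,H-1]^N$. Let $u^*=\max_ju(j)$.

In the *branching model*, the learner adds one individual per round or waits. Each individual at $(j,k)$ is then replaced by independent $\mathrm{Poisson}(A_{ij})$ numbers of individuals at the pairs $(i,k)$. Edge-level feedback reveals the family trees. The *gap* in round $t$ is $g_t=u^*-u(a_t)\in[0,H]$, where $u(\text{wait})=0$. The *loss* of a policy is
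$$\mathcal L=(1-\gamma)\sum_{t\le T}\sum_{m\ge0}\gamma^m\,\mathbb Eg_{t+m}=\sum_{t\ge1}\omega_t\,\mathbb Eg_t, \tag{1}$$
where $\omega_t=1-\gamma^t$ for $t\le T$, and $\omega_t\le\gamma^{t-T}$ for $t>T$.

A policy is *predictable* if it chooses $a_t$ before seeing the outcome $s_t$. Lemma B.1 shows that, for large $N$, it suffices to prove lower bounds on $\mathcal L$ for all policies and upper bounds for predictable ones.

## 3 Algorithm

We describe predictable policies in the branching model for an arbitrary prior on $\Theta$. Minimax duality then gives policies with the same guarantees for every $A$. We make no claim about computational efficiency.

**Quantized target.** Let $\eta=1/T$. The set $\mathcal E\cap[0,H-1]^N$ contains an $\eta$-net of itself in the supremum norm with at most $(3HT)^d$ points. Let $U$ be the net point nearest to $u$, and put
$$W=v+U,\qquad J^*=\arg\max_jU(j),$$
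with ties broken by a fixed rule.

**Probing one cascade at a time.** A cascade can have expected size $H$, but its expected lifetime is only $O(\log H)$. We therefore reserve the first copy of the content for one cascade at a time, and send all other seeds to the second copy.

> **Algorithm 1 (Probe sampling).** For epochs $\ell=1,2,\dots$:
> 1. Draw $J_\ell$ from the posterior law of $J^*$ given the earlier probes.
> 2. Seed $(J_\ell,1)$. The *probe* consists of $J_\ell$ and the generations $Z_1,Z_2,\ldots\in\mathbb N^N$ of its cascade.
> 3. Seed $(J_\ell,2)$ in each following round, up to and including the first round in which the probe is seen to be extinct.

In the edge setting, the same algorithm runs on one content and follows the probe through the parent labels.

**Blocks.** In the node setting we average over the crowd. The next algorithm takes a target seed $\xi$, which is a function of $A$.

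> **Algorithm 2 (Block sampling).** Let $B=\lceil H\log(HT)\rceil$. Before each block of $B+1$ rounds, draw $J$ from the posterior law of $\xi$ given all earlier blocks. Seed $J$ throughout the block.

**A short list of seeds.** We use Algorithm 2 with two targets. One is $J^*$. The other is the best user in a random list of $O(c\log H)$ users, whose expected gap is at most $3$ (Lemma B.5).

## 4 Regret Analysis

**Definition 1.** As in [1], let $\mathrm{Regret}(T)=\sum_{t\le T}\big(V^*(s_t)-V_t^\pi(s_t)\big)$. In each of the three settings, the normalized minimax regret is
$$\mathfrak R=\sup_{x,v}\ \inf_\pi\ \sup_{A\in\Theta}\ (1-\gamma)\,\mathbb E\,\mathrm{Regret}(T).$$

We assume throughout that, for a large absolute constant $C_0$,
$$C,d\ge2,\qquad 12\le H\le G\le\sqrt T,\qquad N\ge C_0\,(CH^3T^2+H2^d). \tag{2}$$
Large networks and a discount horizon longer than $1/\Delta$ are the regime proposed in [1].

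**Theorem 1.** *Under Assumptions 1–4 and (2),*
$$\mathfrak R_{\rm node}=\widetilde\Theta\Big(\min\{HT,\sqrt{cH^3T}\}+\min\{T,\ dH^{3/2}\sqrt T\}\Big),$$
$$\mathfrak R_{\rm edge},\ \mathfrak R_{\rm twin}=\widetilde\Theta\Big(\min\{HT,\sqrt{cH^3T}\}+\min\{T,\ dH\sqrt T\}\Big).$$
*The lower bounds hold without logarithmic losses.*

For $T\ge d^2H^3$, the price of node-level feedback is therefore
$$\mathfrak R_{\rm node}/\mathfrak R_{\rm edge}=\widetilde\Theta\big(\min\{\sqrt H,\ d/\sqrt c\}\big).$$
Since $\mathrm{Regret}(T)\le GHT$ always, the lower bounds also apply to guarantees that hold with probability $1-1/(HT)$.

The term $H2^d$ in (2) is used only in the lower bounds, and a separation persists on networks of polynomial size. For $C=2$ and $d=\lceil\sqrt H\rceil$, Lemma A.1(d) and the upper bounds give a ratio of at least $H^{1/4}$, up to logarithms, at $T=\lceil d^2H^3\rceil$.

Few contents are the relevant case for long cascades. With $K$ contents, [1] assumes weights at most $C'/(NK)$ for a constant $C'$, so a column sum above $1/2$ forces $K<2C'$. Treating pairs as users with features $x_i\otimes\mathbf 1_k$, our node-level upper bound applies to their general model with $(dK,C')$ in place of $(d,C)$.

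The complete proof is in Appendices A–C. We outline it here.

*Proof sketch of Theorem 1.*

**The crowd cannot be avoided.** A seed added to $|s_t|$ active users yields information of order $1/(1+|s_t|)$ about its own offspring mean. A learner might try to catch or create moments when the network is quiet. The potential $\log(|s_t|+2/3)$ shows that the total information is $O(T/H+P)$, where $P$ is the expected number of waits. Each wait costs $\Omega(H)$.

**A probe must be read in two parts.** The total reward of a probe has variance up to $H^3$. Passing it to a linear bandit algorithm would give $dH^{3/2}\sqrt T$ and no improvement. We instead use the first two generations to learn about $W$, which has entropy $\widetilde O(d)$, at noise level $H$. The rest of the cascade has noise level $H^{3/2}$. We use it only to learn about a *random child of the best seed*, which carries at most $\log(1+c)$ nats of information about the network.

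**A child is almost as good as its parent.** The identity $u=\gamma A^\top(v+u)$ shows that a random child of the best seed has expected gap at most one. This caps the second term of both rates at $T$. ∎

## 5 Synthetic Networks

The lower bounds use two families of networks. In both, $v\equiv1$ and $\rho=1-2\Delta\ge5/6$. Note that $1-\gamma\rho\le3\Delta$ and $\gamma\ge11/12$.

**Communities.** Split the users as evenly as possible into $\lfloor c\rfloor$ communities of sizes $N_l$. Give community $l$ the feature $\mathbf 1_l$, and let $M=\mathrm{diag}(\rho_l/N_l)$, padded with zeros, where $\rho_l\in[\rho,1-\Delta]$. Since $N_l\ge(1-\Delta)N/c$, all the assumptions hold. A user in community $l$ has influence $\gamma\rho_l/(1-\gamma\rho_l)$. The derivative of this expression in $\rho_l$ is at least $H^2/10$.

**Core and promoters.** There are $N'$ core users and at most $\Delta N'$ promoters. Let $A_{ij}=\rho_j/N'$ if $i$ is in the core, and $A_{ij}=0$ otherwise. Here $\rho_j=\rho$ for core users, and $\rho_j\in[5/6,1-\Delta]$ for promoters. All entries are at most $1/N$, so Assumptions 1, 3 and 4 hold. Moreover,
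$$u(j)=\frac{\gamma}{1-\gamma\rho}\,\rho_j,\qquad\frac\gamma{1-\gamma\rho}\ge0.3H. \tag{3}$$
In particular, a wait has gap at least $H/4$.

In the *hypercube instance*, $p=d-2\ge1$ and the promoters are indexed by $b\in\{\pm1\}^p$. For a hidden $b^*$ and $\epsilon\le1/12$, set
$$\rho_b=1-\Delta-\epsilon\,\mathrm{ham}(b,b^*)/p,$$
where $\mathrm{ham}$ is Hamming distance. Assumption 2 holds with core feature $(1,0,\mathbf 0)$ and promoter features $(0,1,b)$. The only nonzero row of $M$ is the first, which equals
$$\big(\rho,\ 1-\Delta-\epsilon/2,\ \epsilon b^*/(2p)\big)/N'.$$

## 6 Conclusion

We determined, up to logarithms, how far the single-content regret bound of [1] can be improved on large networks. Overlapping cascades make node-level feedback polynomially worse than edge-level feedback, and one duplicate content removes the difference. We leave open whether an efficient algorithm attains the twin rate, and what happens for the nonlinear links also considered in [1].

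## Appendix A. Lower Bounds for Overlapping Cascades

We work in the branching model. We use $\mathrm{KL}(\mathrm{Poisson}(\lambda)\,\|\,\mathrm{Poisson}(\lambda'))\le(\lambda-\lambda')^2/\lambda'$. By (2), we also have $\sum_{t\le T}\omega_t\ge T-G\ge T/2$ and $H\le G\le T/H$.

### A.1 Main Lemma

**Lemma A.1 (Lower bounds).** *For every policy, each of the following bounds holds on some network of Section 5. In (b)–(d), assume $d\ge3$.*

*(a) In every setting, $\mathcal L\gtrsim\min\{HT,\sqrt{cH^3T}\}$.*

*(b) In every setting, $\mathcal L\gtrsim\min\{T,dH\sqrt T\}$.*

*(c) In the node setting, $\mathcal L\gtrsim\min\{T,dH^{3/2}\sqrt T\}$.*

*(d) In the node setting, with only $d-1$ promoters, $\mathcal L\gtrsim\min\{T,\sqrt{dH^3T}\}$.*

The proof uses two further lemmas. For a policy on a core-promoter network with one content, let $P$ be the expected number of waits in the first $T$ rounds, and let
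$$Q=\mathbb E\sum_{t\le T}\frac{\mathbb 1\{a_t\ne\text{wait}\}}{1+|s_t|}.$$

**Lemma A.2 (Crowding).** *Every policy satisfies $Q\le24T/H+6P$ and $\mathcal L\ge H(P-G)/8$.*

In the hypercube instance, a bar denotes the average over $b^*$. In the edge and twin settings, define $\bar Q=T$.

**Lemma A.3 (Hypercube testing).** *Suppose that $\epsilon\le\Delta$, or that core users cannot be seeded. If $\epsilon^2\bar Q\le p^2/4$, then $\bar{\mathcal L}\ge\epsilon HT/32$.*

*Proof of Lemma A.1.* Parts (a) and (d) use the following observation. Consider a null instance and $n\ge2$ alternatives, with average $\mathrm{KL}(\mathbb P_0\|\mathbb P_l)\le1/8$ over the first $T$ rounds. Suppose that under alternative $l$, every action outside a set $S_l$ has gap at least $\delta$, and that the sets $S_l$ are disjoint. By Pinsker's inequality, the average of $\mathbb P_l(a_t\in S_l)$ is at most $1/n+1/4\le3/4$. Hence the average loss is at least $\delta T/8$.

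(a) Let the null have $\rho_l=\rho$ in every community. Alternative $l$ raises $\rho_l$ by
$$\epsilon=\min\Big\{\Delta,\ \tfrac14\sqrt{\lfloor c\rfloor/(HT)}\Big\}.$$
Even with family trees revealed, each individual in community $l$ contributes at most $\frac65\epsilon^2$ to the divergence, and other individuals contribute nothing. By Lemma C.2, the expected total number of individuals is at most $HT$. So the average divergence is at most $\frac65\epsilon^2HT/\lfloor c\rfloor\le1/8$. Apply the observation with $\delta=\epsilon H^2/10$.

(b) Since $\bar Q\le T$, Lemma A.3 applies with $\epsilon=\min\{\Delta,p/(2\sqrt T)\}$.

(c) Let $\epsilon=\min\{\Delta,\frac p{12}\sqrt{H/T}\}$. If $\bar P\ge2T/H$, Lemma A.2 gives $\bar{\mathcal L}\ge T/8$. Otherwise it gives $\bar Q\le36T/H$, and Lemma A.3 applies.

(d) Give the core and the $d-1$ promoters the standard basis vectors as features. Under the null, every $\rho_j$ equals $\rho$. Alternative $l$ raises the mean of promoter $l$ by
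$$\epsilon=\min\Big\{\Delta,\ \tfrac1{20}\sqrt{(d-1)H/T}\Big\}.$$
If $P\ge2T/H$ under the null, the null has loss at least $T/8$. Otherwise $Q\le36T/H$. Seeding promoter $l$ in round $t$ contributes at most $\frac65\epsilon^2/(1+|s_t|)$ to the $l$-th divergence. The average divergence is thus at most $\frac65\epsilon^2Q/(d-1)\le1/8$. Apply the observation with $\delta=0.3\epsilon H$. ∎

### A.2 Deferred proofs in Subsection A.1

*Proof of Lemma A.2.* Write $n_t=|s_t|$ and $\Phi_t=\log(n_t+2/3)$. Given the history and $a_t$, the variable $n_{t+1}$ is Poisson with some mean $\lambda_t$. When $\lambda_t>0$, Lemma C.5 shows that the conditional mean of $\Phi_{t+1}$ is at least $\log\lambda_t$. There are three cases for the drift of $\Phi$.

- If the learner seeds, then $\lambda_t\ge\rho(n_t+5/6)$. The drift is at least
$$\log\rho+\log\frac{n_t+5/6}{n_t+2/3}\ \ge\ -3\Delta+\frac1{6(n_t+1)}.$$
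- If it waits and $n_t\ge1$, then $\lambda_t=\rho n_t$. The drift is at least $\log\rho+\log(3/5)\ge-3\Delta-1$.
- If it waits and $n_t=0$, the drift is zero.

Sum over $t\le T$. By Jensen's inequality and $\mathbb En_{T+1}\le H$,
$$Q/6-3T/H-P\ \le\ \mathbb E\Phi_{T+1}-\Phi_1\ \le\ \log(1+3H/2)\ \le\ T/H .$$
This proves the first claim.

For the second, at least $P-G$ waits occur in expectation in rounds $G\le t\le T$. Each has weight $\omega_t\ge1-1/e$ and gap at least $H/4$. ∎

*Proof of Lemma A.3.* Let $\hat b_t$ be the promoter seeded in round $t$, or a fixed sign vector if no promoter is seeded. By (3) and the hypothesis,
$$g_t\ge\frac{\epsilon H}{4p}\,\mathrm{ham}(\hat b_t,b^*).$$
Flipping one coordinate of $b^*$ changes each $\rho_b$ by $\epsilon/p$.

In the node setting, after a seeding, the next population is Poisson with mean at least $\frac56(1+|s_t|)$, and its members are placed uniformly in the core. So the divergence caused by the flip is at most $\frac65(\epsilon/p)^2Q$. With family trees revealed, and with either one or two contents, it is at most $\frac65(\epsilon/p)^2T$.

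By Pinsker's and Jensen's inequalities, the total variation distance averaged over $b^*$ is at most $1/2$. Hence each coordinate of $\hat b_t$ is wrong with average probability at least $1/4$. The average gap is therefore at least $\epsilon H/16$ for each $t\le T$. Now apply (1). ∎

## Appendix B. Proof of Theorem 1

**Additional Notation.** We write $\mathsf{MI}$ for mutual information and $\mathsf{Ent}$ for entropy. The vector $q$, given by Lemma C.1, satisfies $A_{ij}\le q_i$ and $|q|=c$. A *random child of $j$* equals $i$ with probability $A_{ij}$, and equals an extra symbol $\dagger$ with the remaining probability. Every vector in $\mathbb R^N$ takes the value zero at $\dagger$.

**Key Lemmas.**

**Lemma B.1 (Reduction to branching).** *Every policy in the MDP has a counterpart in the branching model, and every predictable policy in the branching model has a counterpart in the MDP, such that for all $A\in\Theta$,*
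$$\big|(1-\gamma)\mathbb E\,\mathrm{Regret}(T)-\mathcal L\big|\lesssim CH^3T^2/N .$$

**Lemma B.2 (From priors to the worst case).** *Let $\varphi$ be concave and nondecreasing. Suppose that for every prior, some predictable policy has $\mathbb E\sum_{t\le n}g_t\le\varphi(n)$ for all $n\ge T$. Then a mixture of these policies has $\mathcal L\le\varphi(2T)+1$ for every $A\in\Theta$.*

**Lemma B.3 (Probes).** *For every prior and every $n\ge1$, Algorithm 1 satisfies*
$$\sum_{\ell\le n}\mathbb E[u^*-u(J_\ell)]\lesssim H\sqrt{(d^2+cH)\,n\log(dHT)}+n\sqrt d/T .$$

**Lemma B.4 (Blocks).** *Suppose that $\xi$ takes values in a known set on which the restriction of $\mathcal E$ has dimension at most $r$. For every prior and every $n\ge T$, Algorithm 2 satisfies*
$$\mathbb E\sum_{t\le n}g_t\lesssim n\,\mathbb E[u^*-u(\xi)]+H\sqrt{rBn\,\mathsf{Ent}(\xi)}+n/T .$$

**Lemma B.5 (Short list).** *Draw $\lceil2c\log H\rceil$ users independently from $q/c$. For every $A\in\Theta$, the best of them has expected gap at most $3$.*

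*Proof of Theorem 1.* By Lemma B.1 and (2), we may work with $\mathcal L$.

The lower bounds follow from Lemma A.1(a)–(c). When $d=2$, the second term of each rate is at most twice the first, so (a) suffices.

For the upper bounds, we have $\mathcal L\le HT$ for every policy. Lemma B.2 turns the other lemmas into three more bounds.

1. Lemma B.4 with $\xi=J^*$, $r=d$ and $\mathsf{Ent}(\xi)\le d\log(3HT)$ gives $\widetilde O(dH^{3/2}\sqrt T)$ in every setting.
2. Draw the list of Lemma B.5, and let $\xi$ be its best user. Given the list, Lemma B.4 applies with $r=\lceil2c\log H\rceil$ and $\mathsf{Ent}(\xi)\le\log r$. This gives $O(T)+\widetilde O(\sqrt{cH^3T})$ in every setting.
3. In Algorithm 1, the first $n$ rounds lie within the first $n$ epochs. Given $A$ and $J_\ell$, epoch $\ell$ has expected length $O(\log H)$ by Lemma C.2, and each of its rounds has gap $u^*-u(J_\ell)\ge0$. So Lemma B.3 gives $\widetilde O(dH\sqrt T+\sqrt{cH^3T})$ in the edge and twin settings.

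In each setting, the smallest of the available bounds is at most the stated rate. ∎

### B.1 Deferred proofs

*Proof of Lemma B.1.* Use the same $u,v,w$ on both copies of the content. In the MDP, set
$$g_t=u^*-\langle u,y_t-s_t\rangle,\qquad \bar V(s)=\langle w,s\rangle+Gu^*.$$
Since $u=\gamma A^\top w$,
$$\langle v,s_t\rangle+\gamma\,\mathbb E[\bar V(s_{t+1})\mid y_t]=\bar V(s_t)-g_t .$$
Thus $\bar V(s_t)-V_t^\pi(s_t)$ is the conditional expectation of $\sum_{m\ge0}\gamma^mg_{t+m}$. In particular, $V^*\le\bar V$.

Under any policy, a pair chosen before $s_t$ is drawn is active in $s_t$ with probability at most $(C/N)\mathbb E|y_{t-1}|\le CH/N$. Apply this to the policy that switches permanently to a fixed best seed in round $t$. It gives $\mathbb E[\bar V(s_t)-V^*(s_t)]\le GCH^2/N$. So $(1-\gamma)\mathbb E\,\mathrm{Regret}(T)$ is within $CH^2T/N$ of the sum (1) computed in the MDP.

We now define the counterparts.

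- Given an MDP policy, run it in the branching model while the state is binary, and wait whenever it picks an active pair. After the first nonbinary state, seed a fixed user forever.
- Given a predictable branching policy, run it unchanged in the MDP. In each round its seed is already active with probability at most $CH/N$.

Bernoulli and Poisson variables of mean $\lambda$ can be coupled to differ with probability at most $\lambda^2$. While the processes agree, the squared means in round $t$ sum to at most $C|y_t|^2/N$. When the new states agree, the parent labels have the same law in both models.

By Lemma C.2, the processes and their gaps therefore agree through round $t$ except with probability $O(tCH^2/N)$. The claim follows from $g_t\le H$ and $\sum_tt\,\omega_t\le3T^2$. ∎

*Proof of Lemma B.2.* Let $\zeta\ge0$ be geometric with $\mathbb P(\zeta\ge m)=\gamma^m$. Then $\omega_t\le\mathbb P(T+\zeta\ge t)$ and $\mathbb E\zeta\le T$. So for each prior, the corresponding policy has average loss at most $\mathbb E\varphi(T+\zeta)\le\varphi(2T)$.

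For a fixed policy, each of the countably many histories of length $t$ has probability continuous in $A$. By Scheffé's lemma and uniform convergence of (1), $\mathcal L$ is continuous on $\Theta$.

The loss functions of finite mixtures of the given policies form a convex subset of $C(\Theta)$. Suppose that this subset misses the open convex set $\{f:\max f<\varphi(2T)+1\}$. The Hahn–Banach and Riesz theorems then give a prior under which every such mixture has average loss at least $\varphi(2T)+1$. This is a contradiction. ∎

*Proof of Lemma B.3.* Let $I^*$ be a random child of $J^*$, drawn once and independently of all probes given $A$. It is used only in the analysis.

Fix an epoch and condition on the earlier probes. The new seed $J$ has the law of $J^*$ and is independent of $(A,I^*)$. Let $O=(J,Z_1,Z_2,\dots)$ be the new probe, and set
$$\iota=\mathsf{MI}(W,I^*;O),\qquad\iota_*=\mathsf{MI}(I^*;O).$$
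We will show that
$$\mathbb E[u^*-u(J)]\lesssim H\sqrt{d\iota}+\sqrt{cH^3\iota_*}+\sqrt d\,\eta. \tag{4}$$
We repeatedly use that a vector $Z$ of independent Poisson variables with mean $A_j$ satisfies $\mathbb E\langle f,Z\rangle^2\le2\|f\|_\infty^2$.

**Setup.** Let $\nu=\mathbb EA_{J^*}$, $\nu'=\mathbb EA_J$ and $D=W-\mathbb EW\in\mathcal E$. Define two functions of the probe:

- $I_1=i$ if $Z_1=\mathbf 1_i$, and $I_1=\dagger$ if $|Z_1|\ne1$.
- $I_2=l$ if $I_1\ne\dagger$ and $Z_2=\mathbf 1_l$, and $I_2=\dagger$ in all other cases.

Let $\mu_1,\mu_2$ be their laws. Define a matrix $\tilde A$ by its columns $\tilde A_i=\mathbb E[A_i\mid I_1=i]$, with $\tilde A_i=0$ when $\mu_1(i)=0$. Put $\alpha_i=\min\{1,\nu_i'/\nu_i\}$, with $\alpha_i=0$ when $\nu_i=0$.

Given $A$, an individual at $j$ has exactly one child, located at $i$, with probability $A_{ij}e^{-|A_j|}\ge A_{ij}/e$. Hence
$$\alpha_i\nu_i\le\nu_i'\le e\,\mu_1(i),\qquad\sum_i\mu_1(i)\tilde A_{li}\le e\,\mu_2(l). \tag{5}$$

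We have $u^*\le u(J^*)+2\eta$ and $|u(j)-\gamma\langle A_j,W\rangle|\le\eta$. Also,
$$\mathbb E\langle A_{J^*}-A_J,W\rangle=\langle\nu-\nu',\mathbb EW\rangle-\mathbb E\langle Z_1,D\rangle+\mathbb ED(I^*).$$
Replacing $D(I^*)$ by $\alpha_{I^*}D(I^*)$ changes the last term by at most $H|\nu-\nu'|$. With $F=D-\gamma\tilde A^\top D$, we obtain
$$\mathbb E[u^*-u(J)]\le4\eta+2H|\nu-\nu'|+|\mathbb E\langle Z_1,D\rangle|+|\mathbb E\,\alpha_{I^*}F(I^*)|+|\mathbb E\,\alpha_{I^*}(\tilde A^\top D)(I^*)|. \tag{6}$$

**The first generation.** Let $f=\mathrm{sign}(\nu-\nu')$ and $\phi_j=\mathbb E[A^\top f\mid J^*=j]-\mathbb EA^\top f\in\mathcal E$. Then $|\nu-\nu'|=\mathbb E\phi_{J^*}(J^*)$, and
$$\phi_{J^*}(J)=\mathbb E[\langle f,Z_1\rangle\mid J^*,J]-\mathbb E[\langle f,Z_1\rangle\mid J].$$
Since $J^*$ is a function of $W$, Lemmas C.3 and C.4(a) give $|\nu-\nu'|\le\sqrt{8d\iota}$.

Next, $\langle Z_1,D\rangle$ has mean zero under the product of the laws of $W$ and $Z_1$. Lemma C.4(a), with $\xi=W$, constant $X$ and $Y=Z_1$, gives $|\mathbb E\langle Z_1,D\rangle|\le H\sqrt{8\iota}$.

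**The second generation.** Let $F_0=U-\gamma\tilde A^\top W$. This is a function of $W$, with $\|F_0\|_\infty\le H$ and $F=F_0-\mathbb EF_0$.

Apply Lemma C.4(a) with $(\xi,X,Y)=(W,I_1,Z_2)$ and $h=\gamma\langle W,Z_2\rangle\mathbb 1\{I_1\ne\dagger\}$. When $I_1=i$, the two integrals being compared are
$$\gamma\,\mathbb E[\langle A_i,W\rangle\mid W,I_1=i]\qquad\text{and}\qquad\gamma\langle\tilde A_i,W\rangle .$$
The first is within $2\eta$ of $U(i)$, because $\gamma\langle A_i,w\rangle=u(i)$. Hence $\mathbb EF_0(I_1)^2\lesssim H^2\iota+\eta^2$. By Lemma C.4(b),
$$\mathbb E\sum_i\mu_1(i)F(i)^2\le\mathbb E\sum_i\mu_1(i)F_0(i)^2\lesssim H^2\iota+\eta^2 .$$
The vector $(\alpha_iF(i))_i$ is a fixed linear image of $D$, so it lies in a fixed space of dimension at most $d$. Lemma C.3 and (5) give
$$|\mathbb E\,\alpha_{I^*}F(I^*)|\le\Big(d\,\mathbb E\sum_i\nu_i\alpha_i^2F(i)^2\Big)^{1/2}\lesssim H\sqrt{d\iota}+\sqrt d\,\eta .$$

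**The rest of the cascade.** Let $\psi_i=\mathbb E[D\mid I^*=i]$, including for $i=\dagger$. The last term of (6) is $|\sum_{i,l}\nu_i\alpha_i\tilde A_{li}\psi_i(l)|$, with sums over users. Terms with $\mu_2(l)=0$ vanish by (5). By Cauchy–Schwarz, the square of this term is at most
$$\Big(\sum_{i,l}\frac{\nu_i\alpha_i^2\tilde A_{li}^2}{\mu_2(l)}\Big)\Big(\sum_{i,l}\nu_i\,\mu_2(l)\,\psi_i(l)^2\Big). \tag{7}$$
By $\tilde A_{li}\le q_l$ and (5), the first factor is at most $e^2\sum_lq_l=e^2c$. By Lemma C.4(b), the second is at most $2\mathbb E\psi_{I^*}(I_2)^2+2H^2\iota_*$.

Write $\psi_{I^*}(I_2)=R_1-R_2+R_3$, where
$$\begin{aligned}R_1&=\mathbb E[W(I_2)\mid I^*,I_2]-\mathbb E[W(I_2)\mid I_2],\\ R_2&=\big(\mathbb E[W\mid I^*,I_2]-\mathbb E[W\mid I^*]\big)(I_2),\\ R_3&=\big(\mathbb E[W\mid I_2]-\mathbb EW\big)(I_2).\end{aligned}$$
Lemma C.4(a), with $(\xi,X,Y)=(I_2,I^*,W)$ and $h=W(I_2)$, gives
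$$\mathbb ER_2^2\le4H^2\,\mathsf{MI}(I_2;W\mid I^*)\le4H^2\iota.$$
The same argument with constant $X$ gives $\mathbb ER_3^2\le4H^2\iota$.

For $R_1$, use the observed quantity
$$Y=\mathbb 1\{I_2\ne\dagger\}\sum_{m\ge0}\gamma^m\langle v,Z_{2+m}\rangle.$$
Given $(A,I^*,I_2)$, it has mean $w(I_2)$ and, by Lemma C.2, second moment at most $H^3$. Since $\|W-w\|_\infty\le\eta$, Lemma C.4(a) with $\xi=I^*$ and $X=I_2$ gives $\mathbb ER_1^2\lesssim H^3\iota_*+\eta^2$.

So (7) is $O\big(c(H^3\iota_*+H^2\iota+\eta^2)\big)$. As $c\le d$, this proves (4).

**Summing over epochs.** Consider the probability measure with masses $q_i/(1+c)$ at users and $1/(1+c)$ at $\dagger$. Given $A$, the law of $I^*$ has density at most $1+c$ with respect to it. Hence $\mathsf{MI}(I^*;A)\le\log(1+c)$ under the prior. The chain rule and data processing give
$$\sum_\ell\mathbb E\iota_{*,\ell}\le\log(1+c),\qquad\sum_\ell\mathbb E\iota_\ell\le d\log(3HT)+\log(1+c).$$
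Sum (4) over $\ell\le n$ and apply Cauchy–Schwarz. ∎

*Proof of Lemma B.4.* Consider the block of rounds $t,\dots,t+B$, and condition on the history through round $t-1$. Let $\beta_m=\gamma^m-\gamma^{m+1}$ for $m<B$, and $\beta_B=\gamma^B$. Set
$$Y=\sum_{m=1}^B\beta_m\langle v,s_{t+m}\rangle,\qquad u^B=\sum_{m=1}^B(\gamma A^\top)^mv\in\mathcal E .$$
Then $0\le u-u^B\le He^{-B/H}\le1/T$.

We have $\mathbb E[s_{t+m}\mid A,J]=A^{m+1}y_{t-1}+\sum_{l=1}^mA^l\mathbf 1_J$ and $\sum_{m=l}^B\beta_m=\gamma^l$. Therefore
$$\mathbb E[Y\mid A,J]=u^B(J)+\kappa(A),$$
where $\kappa$ does not depend on $J$. By Lemma C.2 and Minkowski's inequality, $\mathbb E[Y^2\mid A,J]\le\sigma^2$ with $\sigma=|y_{t-1}|+2H$.

Let $\psi_j=\mathbb E[u^B\mid\xi=j]-\mathbb Eu^B$ and $\bar\psi_j=\mathbb E\psi_j(J)$. Then $\mathbb E\bar\psi_\xi=0$. On the range of $\xi$, the centered functions $\psi_j-\bar\psi_j$ lie in a space of dimension at most $r$. By Lemma C.3,
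$$\mathbb E[u^B(\xi)-u^B(J)]=\mathbb E[\psi_\xi(\xi)-\bar\psi_\xi]\le\sqrt{r\,\mathbb E(\psi_\xi(J)-\bar\psi_\xi)^2}.$$
The variable $\mathbb E[Y\mid\xi,J]-\mathbb E[Y\mid J]$ equals $\psi_\xi(J)$ plus a function of $\xi$. So its mean square is at least $\mathbb E(\psi_\xi(J)-\bar\psi_\xi)^2$. Lemma C.4(a) gives
$$\mathbb E[u(\xi)-u(J)]\le2\sigma\sqrt{r\,\mathsf{MI}(\xi;J,Y)}+1/T .$$

Unconditionally, $\mathbb E\sigma^2\le16H^2$. The expected information terms sum to at most $\mathsf{Ent}(\xi)$. By (2), $B\lesssim T\le n$, so $O(n/B)$ blocks cover the first $n$ rounds. Apply Cauchy–Schwarz over these blocks and multiply by $B+1$. ∎

*Proof of Lemma B.5.* We may assume $u^*>2$. Let $I$ be a random child of a best seed. Then $u^*=\gamma\,\mathbb Ew(I)\le1+\mathbb Eu(I)$.

By Markov's inequality, with probability at least $1/2$, $I$ is a user of gap at most $2$. These users therefore have $q$-mass at least $1/2$. The list misses all of them with probability at most $1/H$, and every gap is at most $H$. ∎

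## Appendix C. Auxiliary Lemmas

**Lemma C.1 (Envelope).** *There is a known $q\ge0$ with $|q|=c$ and $A_{ij}\le q_i$ for all $A\in\Theta$ and all $i,j$.*

*Proof.* If $C\le d$, take $q_i=C/N$. Otherwise, by Auerbach's lemma, $(\mathcal E,\|\cdot\|_1)$ has a basis of unit vectors $f_k$ in which every vector of norm at most one has coefficients in $[-1,1]$. Thus $A_{ij}\le\sum_k|f_k(i)|$. These bounds sum over $i$ to at most $d$. Increase them until the sum equals $d$. ∎

**Lemma C.2 (Population size and lifetime).** *In both models and under any policy, $\mathbb E|y_t|\le H$ and $\mathbb E|y_t|^2\le4H^2$. Given the history through $y_t$, the second moment of $|y_{t+m}|$ is at most $(|y_t|+2H)^2$. In the branching model, a single cascade has expected lifetime $O(\log H)$, and its total size has second moment at most $H^3$.*

*Proof.* Given $y_t$, the variable $|s_{t+1}|$ has mean $\lambda\le(1-\Delta)|y_t|$ and second moment at most $\lambda^2+\lambda\le(\lambda+1/2)^2$. Since $|y_{t+1}|\le|s_{t+1}|+1$,
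$$\mathbb E|y_{t+1}|\le(1-\Delta)\mathbb E|y_t|+1,\qquad(\mathbb E|y_{t+1}|^2)^{1/2}\le(1-\Delta)(\mathbb E|y_t|^2)^{1/2}+\tfrac32 .$$
Iterating, conditionally or from $y_0=0$, proves the population bounds.

A cascade is dominated by a Galton–Watson process with $\mathrm{Poisson}(1-\Delta)$ offspring. The total size of that process has mean $H$ and variance $(1-\Delta)H^3$, so its second moment is $H^3$.

Its survival probabilities satisfy $p_{m+1}\le1-e^{-p_m}\le p_m/(1+p_m/2)$. Hence $p_m\le\min\{2/(m+2),(1-\Delta)^m\}$. Splitting at $m=H^2$ gives $\sum_mp_m\lesssim\log H$. ∎

**Lemma C.3 (Decoupling, cf. [12]).** *Let $f$ be a random function in a fixed space of dimension at most $r$, and let $I$ be a random point of its finite domain. Let $I'$ have the law of $I$ and be independent of $f$. Then $\mathbb E|f(I)|\le\sqrt{r\,\mathbb Ef(I')^2}$.*

*Proof.* Take an orthonormal basis $(f_k)$ of the space in $L^2$ of the law of $I$. Almost surely, $|f(I)|\le\|f\|_{L^2}\big(\sum_kf_k(I)^2\big)^{1/2}$. Take expectations and apply Cauchy–Schwarz. ∎

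**Lemma C.4 (Change of measure).**

*(a) Let $\mathsf P$ be the law of $Y$ given $(\xi,X)$, and $\mathsf Q$ its law given $X$. Suppose that $h=h(\xi,X,\cdot)$ almost surely has second moment at most $\sigma^2$ under both. Then*
$$\mathbb E\Big(\int h\,d\mathsf P-\int h\,d\mathsf Q\Big)^2\le4\sigma^2\,\mathsf{MI}(\xi;Y\mid X).$$

*(b) Suppose that $|h(\cdot,\cdot)|\le\sigma$, and let $X'$ be a copy of $X$ independent of $\xi$. Then*
$$\mathbb Eh(\xi,X')^2\le2\,\mathbb Eh(\xi,X)^2+2\sigma^2\,\mathsf{MI}(\xi;X).$$

*Proof.* Probability densities $a,b$ satisfy $\int(\sqrt a-\sqrt b)^2\le\mathrm{KL}(a\|b)$. For (a), Cauchy–Schwarz gives
$$\Big(\int h(a-b)\Big)^2\le\int h^2(\sqrt a+\sqrt b)^2\int(\sqrt a-\sqrt b)^2\le4\sigma^2\,\mathrm{KL}(a\|b),$$
and we average over $(\xi,X)$. For (b), apply $b\le2a+2(\sqrt a-\sqrt b)^2$ to the joint density $a$ and the product density $b$. ∎

**Lemma C.5 (Logarithm of a Poisson variable).** *If $Z\sim\mathrm{Poisson}(\lambda)$ with $\lambda>0$, then $\mathbb E\log(Z+2/3)\ge\log\lambda$.*

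*Proof.* Let $f(\lambda)=\mathbb E\log(Z+2/3)-\log\lambda$. The inequality $\log(1+x)\le x/\sqrt{1+x}$ for $x\ge0$ gives, for $z\ge0$,
$$\log\frac{z+5/3}{z+2/3}\le\frac1{\sqrt{(z+2/3)(z+5/3)}}\le\frac1{z+1}.$$
Hence $f'(\lambda)\le\mathbb E\frac1{Z+1}-\frac1\lambda=-e^{-\lambda}/\lambda<0$.

As $\lambda\to\infty$, we have $Z/\lambda\to1$ in $L^2$, and $\mathbb P(Z\le\lambda/2)$ is exponentially small. So $f(\lambda)\to0$, and therefore $f\ge0$. ∎

## Appendix D. Extension to Restricted Seed Sets

A marketer can often hire only some users. Suppose that seeds must lie in a known nonempty set $\mathcal S$, that waiting is allowed, and that $V^*$ obeys the same restriction. The supremum in Definition 1 now also ranges over $\mathcal S$.

### D.1 Algorithm

Maximize over $\mathcal S$ in the definitions of $u^*$ and $J^*$. Run $n_0=\lceil(dT)^{2/3}\rceil$ epochs of Algorithm 1 on a single content, waiting in step 3 instead of seeding. Then choose one of $J_1,\dots,J_{n_0}$ uniformly at random and seed it forever.

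### D.2 Regret Analysis

**Theorem 2.** *Let Assumptions 1–4 and (2) hold, and let $d^2\ge cH$. With restricted seeds, the normalized minimax regret in the node setting is*
$$\widetilde\Theta\Big(H\min\big\{T,\ (dT)^{2/3},\ d\sqrt{HT}\big\}\Big).$$
*Over policies that never wait, it is $\widetilde\Theta\big(H\min\{T,\ d\sqrt{HT}\}\big)$.*

The $T^{2/3}$ term is the smallest when $d^2\le T\le d^2H^3$. For example, take $d=H$ and $T=H^3$. Every policy that never waits has worst-case normalized regret $\Omega(HT)$, the largest possible order. A policy that pauses achieves $\widetilde O(H^{2/3}T)$.

### D.3 Proof of Theorem 2

Lemmas B.1–B.4 hold with the same proofs, since only Lemma B.5 requires seeding a child.

**Upper bounds.** The bounds $HT$ and $\widetilde O(dH^{3/2}\sqrt T)$ follow as before and use no waits.

When $(dT)^{2/3}\le T$, use the policy of Subsection D.1. Its probing phase has expected total gap $O(Hn_0\log H)$. By Lemma B.3 and $d^2\ge cH$, its final seed has expected gap $\widetilde O(dH/\sqrt{n_0})$. Lemma B.2 gives
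$$\mathcal L=\widetilde O\big(Hn_0+dHT/\sqrt{n_0}\big)=\widetilde O\big(H(dT)^{2/3}\big).$$

**Lower bounds.** Use the hypercube instance, with $\mathcal S$ the set of promoters. Let $P_0=(dT)^{2/3}\ge G$ and
$$\epsilon=\tfrac1{12}\min\big\{1,\ p/\sqrt{T/H+P_0}\big\}.$$
If $\bar P\ge2P_0$, Lemma A.2 gives $\bar{\mathcal L}\ge HP_0/8$. Otherwise it gives $\bar Q\le24(T/H+P_0)$, and Lemma A.3 yields
$$\bar{\mathcal L}\ge\epsilon HT/32\gtrsim H\min\{T,\ (dT)^{2/3},\ d\sqrt{HT}\}.$$

Finally, the diffusion never activates a promoter. So a policy that never waits has a branching counterpart with $P=0$, and hence $\bar Q\le24T/H$. Lemma A.3 with $\epsilon=\frac1{12}\min\{1,p\sqrt{H/T}\}$ gives the second lower bound. ∎
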